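\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks[4]

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gon}{\Gamma_{\mathrm{on}}}
\newcommand{\Goff}{\Gamma_{\mathrm{off}}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Price-Curve Online Algorithm for EV Charging Station Carbon Trading and Its Sharp Optimality Gap Under Markov Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An electric vehicle (EV) charging station must buy electricity and carbon allowances before it knows future prices and demand, while keeping its carbon footprint below a quota $B$. For independent and identically distributed inputs, Yan \emph{et al.} bounded the gap between a Lyapunov algorithm and the offline optimum by $O(1/B)$. This paper characterizes the smallest attainable gap for every bounded input law driven by a finite irreducible Markov chain, which may be hidden or periodic. Two explicit integrals give the best online cost and the offline cost, each up to a bounded change in $B$. The online cost is attained by an algorithm that prices carbon through a nonlinear curve, uses neither forecasts nor statistics, and respects the quota on every sample path. Its gap to the offline optimum is $o(1/B)$ for every such law. For smooth price distributions the gap is asymptotic to an explicit multiple of $1/B^2$. For discrete ones it is of order $(\ln B)/B^2$ or exponentially small. Matching lower bounds hold for all online algorithms, including those that know the law.
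\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{harging} stations (CSs) for electric vehicles (EVs) inherit the emissions of the grid power they draw. Under cap-and-trade, these emissions must be offset with allowances that are sold at certain times, in limited amounts, and at changing prices. The quota $B$ then acts like the capacity of a battery: the larger it is, the longer the operator can wait for a good price. We ask how much the operator loses, as a function of $B$, by not knowing the future.

Yan, Huang, Li, Fan, and Chen \cite{yan} formulated this problem as the second stage of a two-stage framework. Their main guarantee \cite[Propositions 3 and 4]{yan} is a time-average optimality gap of at most $A_2/V_2$, where $A_2$ is a constant and feasibility limits the weight $V_2$ to $O(B)$. The proof takes the inputs to be independent and identically distributed (i.i.d.). The same order $1/B$ appears in Lyapunov control of storage \cite{urgaonkar,qin}, in its extension to Markov inputs \cite{huang}, and in control with nonlinear congestion functions \cite{kanoria}.

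Faster rates are known in queueing models with additional structure. Curved costs lead to square-root tradeoffs between buffer size and cost \cite{berry,neely,srivastava}. Qu and Varma \cite{qu} obtained tight orders for birth--death queues, and Onyeze \emph{et al.} \cite{onyeze} obtained exponentially small losses for a finite store. These results measure the loss against a relaxation with unlimited storage. That loss includes the cost of having a finite store, which the offline optimum also pays, and it can be of order $1/B$ for every algorithm.

Other works use different benchmarks. Anunrojwong, Kumar, and Kumar \cite{stars} found regret exponents against the offline optimum for known i.i.d.\ prices when capacity is proportional to the horizon. Competitive ratios were studied for random prices in \cite{aggarwal} and for adversarial prices in \cite{yang}. Reference \cite{asgari} bounds regret against a class of fixed policies. These results do not give the long-run gap for a fixed capacity and a given law.

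The closest earlier results concern Brownian motion. Ata, Harrison, and Shepp \cite{ata} solved drift control in a finite buffer, and our formula \eqref{eq:Gon} with a constant numerator is theirs. Lifshits and Podchishchailov \cite{lifshits2} computed the offline cost of following a Brownian path within a strip by splitting a convex cost into levels, which gives the Brownian case of \eqref{eq:Goff}. Their result and the pursuit strategy of \cite{lifshits1} already exhibit the factor six that reappears in Proposition~\ref{prop:rates}(b). A Brownian model does not settle our question, however. The two costs can agree to leading order, and the remainder can depend on large deviations of the inputs.

This paper makes two contributions.

1) \emph{Online and Offline Costs for Every Law}. For every finite Markov-modulated input law, we determine the best online cost and the offline cost up to an additive constant in the quota. The result needs no density, curvature, or unique dual price. It covers correlated prices, daily cycles, negative electricity prices, and the two time scales of \cite{yan}.

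2) \emph{Online Algorithm With a Sharp Gap}. We show that a memoryless price curve attains the best online cost in this sense, and that the curve can be learned without observing the Markov state. The $O(1/B)$ gap of \cite{yan} becomes $o(1/B)$ for every law. We identify its leading term, or its exponential order, for smooth and for discrete prices.

\section{Offline Model and Input Assumptions}

\subsection{CS Energy Management and Carbon Trading}
The first stage of \cite{yan} supplies an interval $[\check p_{d,t},\hat p_{d,t}]\subset[0,\infty)$ for the aggregate charging power in slot $t$. We treat this interval as an input. The other inputs are the electricity price $\pi^e_t$, the carbon price $\pi^c_t$, the carbon intensity $\rho_t\ge0$, and the available renewable power $\bar p^r_t\ge0$. At most $m$ allowances can be bought in each slot of $\mathcal T_C=\{K,2K,\ldots\}$. Let $\omega_t$ collect the inputs of slot $t$, including the indicator $\one\{t\in\mathcal T_C\}$.

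The decisions are the nonnegative grid power $p^g_t$ and the purchase $m^b_t$. Eliminating the charging and renewable powers from problem \textbf{P2} of \cite{yan} gives, over $T$ slots,
\begin{subequations}\label{eq:P2}
\begin{align}
\textbf{P2:}~\min~&\sum_{t=1}^T C_t,\qquad C_t=\pi^e_tp^g_t\Delta t+\pi^c_tm^b_t,\\
\text{s.t.}~&(\check p_{d,t}-\bar p^r_t)^+\le p^g_t\le\hat p_{d,t},\label{eq:p}\\
&0\le m^b_t\le m\,\one\{t\in\mathcal T_C\},\label{eq:m}\\
&c_{t+1}=c_t+\rho_tp^g_t\Delta t-m^b_t,\\
&0\le c_{t+1}\le B.
\end{align}
\end{subequations}
Here $c_t$ is the carbon footprint and $\Delta t$ is the slot length. We write $\OPT_T$ for the optimal value when all inputs are known in advance. An online algorithm sees only $\omega_1,\ldots,\omega_t$ when it decides in slot $t$.

\subsection{Input Model}
\begin{assumption}\label{as:bound}
The inputs are uniformly bounded, $0\le\pi^c_t<\Lambda$ for a known $\Lambda$, and $K\rho_t\hat p_{d,t}\Delta t\le m$. The initial footprint satisfies $0\le c_1\le b:=B-m$.
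\end{assumption}

Thus one purchase can offset $K$ slots of emissions. A condition of this kind is unavoidable, since a persistent compulsory emission above $m/K$ makes \textbf{P2} infeasible even offline. It is absent from \cite{yan}, whose feasibility proof lets the CS buy $m$ and draw no grid power whenever the footprint is high. Our proofs enforce \eqref{eq:p} and \eqref{eq:m} in every slot.

\begin{assumption}\label{as:markov}
There is an irreducible Markov chain $J_t$ on a finite set $\mathcal S$ such that, given $J_1,\omega_1,\ldots,\omega_{t-1},J_t$, the law of $(\omega_t,J_{t+1})$ depends only on $J_t$.
\end{assumption}

The chain may be periodic and unobserved. The components of $\omega_t$ may be continuous and mutually dependent. The i.i.d.\ model is the case $J_t=t\bmod K$. We denote the transition matrix by $P$ and its stationary law by $\nu$. The symbol $\E_j$ means expectation over one slot that starts in state $j$ and ends in state $J'$.

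\section{Online Algorithm Based on Price Curves}
This section uses only Assumption~\ref{as:bound}.

\subsection{Problem Modification}
For an internal carbon price $\lambda\in[0,\Lambda]$, called a \emph{level}, consider the one-slot problem
\begin{equation}\label{eq:psi}
\psi_t(\lambda)=\min_{\eqref{eq:p},\eqref{eq:m}}\big\{C_t+\lambda(\rho_tp^g_t\Delta t-m^b_t)\big\}.
\end{equation}
We fix the following minimizer. It draws the largest power if $\pi^e_t+\lambda\rho_t<0$ and the smallest otherwise. It buys $m$ if $t\in\mathcal T_C$ and $\pi^c_t<\lambda$, and nothing otherwise. Let $X_t(\lambda)$ be the resulting change in the footprint. Then $X_t$ is nonincreasing, $|X_t|\le m$, and $\psi_t(\lambda)=\psi_t(0)+\int_0^\lambda X_t$. Assumption~\ref{as:bound} also gives
\begin{equation}\label{eq:ends}
X_t(0)\ge0,\qquad\sum_{t=t_1}^{t_2}X_t(\Lambda)\le m\quad\text{for all }t_1\le t_2.
\end{equation}
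By \eqref{eq:psi}, a decision that changes the footprint by $x$ costs at least
\begin{align}
f_t(x)&:=\max_{0\le\lambda\le\Lambda}\{\psi_t(\lambda)-\lambda x\}\nonumber\\
&\phantom{:}=\psi_t(0)+\int_0^\Lambda(X_t(\lambda)-x)^+\,d\lambda.\label{eq:f}
\end{align}
This function is convex and $\Lambda$-Lipschitz on $\mathbb R$.

In the modified problem, a target $z_t$ moves freely in $[0,b]$ and pays $f_t(z_{t+1}-z_t)$. The CS follows the target by taking the cheapest decision for which
\begin{equation}\label{eq:track}
c_{t+1}=\Pi_{[c_t+X_t(\Lambda),\,c_t+X_t(0)]}(z_{t+1}),
\end{equation}
where $\Pi_I$ is the projection onto the interval $I$.

\begin{proposition}\label{prop:track}
For every input sequence and all targets $z_t\in[0,b]$, rule \eqref{eq:track} is feasible for \textbf{P2} and
\[
\sum_{t=1}^TC_t\le\sum_{t=1}^Tf_t(z_{t+1}-z_t)+\Lambda b.
\]
\end{proposition}

The proof is in Appendix~\ref{app:track}.

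\subsection{Virtual Carbon Queue Design}
A \emph{price curve} is a map $u:[0,b]\to[0,\Lambda]$. Its virtual carbon queue starts at $H^u_1=b/2$ and evolves as
\begin{equation}\label{eq:H}
H^u_{t+1}=\Pi_{[0,b]}\big(H^u_t+X_t(u(H^u_t))\big).
\end{equation}
Its virtual cost is $C^u_t=f_t(H^u_{t+1}-H^u_t)$. The algorithm of \cite{yan} also solves \eqref{eq:psi}, with the affine price $H_t/V_2$. The improvement here comes from the shape of the curve.

\subsection{Online Selection of the Curve}
Let $\mathcal U_n$ be the finite set of curves that are constant on each cell $[im,(i+1)m)$ and take values in $\{0,2^{-n}\Lambda,\ldots,\Lambda\}$. The inputs do not depend on the decisions, so every curve can be simulated on the observed data. Algorithm~\ref{alg} combines the curves by exponential weights applied in blocks, a standard device \cite{merhav,cesa}.

\begin{algorithm}[htbp]
\caption{Price-curve online algorithm}\label{alg}
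\begin{algorithmic}[1]
\STATE Set $z_1=b/2$. Epoch $n=1,2,\ldots$ consists of $2^n$ blocks of $2^n$ slots each.
\STATE At the start of epoch $n$, compute the queue of each $u\in\mathcal U_n$ from the past inputs.
\STATE At the start of each block, give $u\in\mathcal U_n$ a probability $p_u$ proportional to $\exp(-\Sigma_u/(2^{3n/2+1}\Lambda m))$, where $\Sigma_u$ is its virtual cost so far in this epoch.
\STATE In slot $t$, observe $\omega_t$, update the queues by \eqref{eq:H}, set $z_{t+1}=\sum_up_uH^u_{t+1}$, and apply \eqref{eq:track}.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:learn}
Algorithm~\ref{alg} is feasible on every input sequence. For fixed $B$ and $u\in\bigcup_n\mathcal U_n$, uniformly over input sequences,
\[
\sum_{t=1}^TC_t\le\sum_{t=1}^TC^u_t+O(T^{3/4}\ln T).
\]
\end{proposition}

Appendix~\ref{app:learn} gives the proof. The set $\mathcal U_n$ is exponentially large in $B/m$, so we make no efficiency claim for the learning step. If the law is known, one explicit curve from Appendix~\ref{app:upper} suffices, and each slot needs only \eqref{eq:track} and \eqref{eq:H}.

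\section{Analysis of Performance}

\subsection{Quantities Determined by the Input Law}
Let $k_\lambda(\tau)$ be the logarithm of the spectral radius of the matrix
\begin{equation}\label{eq:matrix}
\Big(\E_j\big[e^{\tau X(\lambda)}\one\{J'=j'\}\big]\Big)_{j,j'\in\mathcal S}.
\end{equation}
Equivalently, $k_\lambda(\tau)=\lim_TT^{-1}\ln\E\exp(\tau\sum_{t\le T}X_t(\lambda))$. This function is convex and analytic, and $k_\lambda(0)=0$. The mean drift of the footprint at level $\lambda$ is $s(\lambda):=k_\lambda'(0)$, and its asymptotic variance per slot is $k_\lambda''(0)$.

Call $\lambda$ \emph{active} if $k_\lambda$ is positive somewhere on each side of the origin, and let $\mathcal A$ be the set of active levels. For $\lambda\in\mathcal A$, the function $k_\lambda(\tau)/\tau$, extended continuously to $\tau=0$, has a unique zero $\theta(\lambda)$. This is the adjustment coefficient of ruin theory. Define
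\[
a(\lambda)=\begin{cases}-s(\lambda)/\theta(\lambda),&\lambda\in\mathcal A,\ \theta(\lambda)\ne0,\\ k_\lambda''(0)/2,&\lambda\in\mathcal A,\ \theta(\lambda)=0,\\0,&\lambda\notin\mathcal A.\end{cases}
\]
Let $\bar\psi(\lambda)=\sum_j\nu_j\E_j\psi(\lambda)=\bar\psi(0)+\int_0^\lambda s$, and put
\[
C_\infty=\max_\lambda\bar\psi(\lambda)=\bar\psi(0)+\int_0^\Lambda s^+,\qquad h=C_\infty-\bar\psi.
\]
The number $C_\infty$ is the average cost with an unlimited quota. The additional online and offline costs will be expressed by
\begin{align}
\Gon(B)&=\inf\Big\{\gamma>0:\int_0^\Lambda\frac{a(\lambda)\,d\lambda}{\gamma+h(\lambda)}\le B\Big\},\label{eq:Gon}\\
\Goff(B)&=\int_{\mathcal A}\frac{a(\lambda)|\theta(\lambda)|}{e^{|\theta(\lambda)|B}-1}\,d\lambda.\label{eq:Goff}
\end{align}
The last integrand is read as $a(\lambda)/B$ where $\theta(\lambda)=0$.

\subsection{Optimal Online and Offline Costs}
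The next proposition is our main result.

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{as:bound} and~\ref{as:markov}, there is a constant $\kappa$, depending only on the input law, $m$, and $\Lambda$, such that the following hold for all $B>\kappa$.

(a) Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E C_t\le C_\infty+\Gon(B-\kappa).
\]

(b) Every almost surely feasible online algorithm, even a randomized one that knows the law and observes the chain, satisfies
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E C_t\ge C_\infty+\Gon(B+\kappa).
\]

(c) Every limit point of $T^{-1}\E\OPT_T-C_\infty$ lies between $\Goff(B+\kappa)$ and $\Goff(B-\kappa)$.
\end{proposition}

The three parts are proved in Appendices~\ref{app:upper}--\ref{app:off}, using the facts collected in Appendix~\ref{app:facts}. For (a), the curve reaches level $\lambda$ at the queue length $\int_0^\lambda a/(\gamma+h)$, up to a bounded correction. Its Lyapunov function is a perturbed test function in the sense of \cite{kushner}. For (b), a tilted form of the zero-bias transformation \cite{goldstein} turns each level into a differential inequality for a smoothed footprint distribution. In both parts, the errors add up to a multiple of the total variation of $s$ and $\theta$ on a fixed set of levels. Both functions are monotone, which is why $\kappa$ does not grow with $B$. Part (c) reduces to loss rates of reflected walks, a classical subject \cite{asmussen}.

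\subsection{The Optimality Gap}
By Proposition~\ref{prop:main}, the long-run gap of Algorithm~\ref{alg} is at most $\Delta^+(B)$, and that of every online algorithm is at least $\Delta^-(B)$, where
\[
\Delta^\pm(B)=\Gon(B\mp\kappa)-\Goff(B\pm\kappa).
\]
Write $[\lambda_-,\lambda_+]=\{h=0\}$ for the set of optimal dual prices, and let $A=\int_{\lambda_-}^{\lambda_+}a$.

\begin{proposition}\label{prop:rates}
Fix a law as in Proposition~\ref{prop:main} and let $B\to\infty$.

(a) Without further assumptions, $\Delta^+(B)=o(1/B)$.

(b) Suppose that $s(\lambda^*)=0$, that $s'(\lambda^*)$ exists and is negative, and that $\sigma^2:=k_{\lambda^*}''(0)>0$. Then $\Gon(B)\sim6\Goff(B)$ and
\[
\Delta^\pm(B)\sim\frac{5\pi^2\sigma^4}{12\,|s'(\lambda^*)|\,B^2}.
\]

(c) Suppose that $s$ takes finitely many values and that the levels immediately below $\lambda_-$ and above $\lambda_+$ are active. Let $\theta_-$ and $\theta_+$ be the values of $|\theta|$ there, and put $\zeta=1/\theta_-+1/\theta_+$. Then
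\[
\Delta^\pm(B)=\begin{cases}A\zeta\,\dfrac{\ln B}{B^2}+O(B^{-2}),&A>0,\\[1ex]\Theta(e^{-B/\zeta}),&A=0.\end{cases}
\]
\end{proposition}

See Appendix~\ref{app:rates} for the proof. When $A>0$, even the offline cost exceeds $C_\infty$ by about $A/B$. Part (a) therefore cannot be proved by comparison with $C_\infty$, which is the comparison used in the Lyapunov analyses cited above.

\section{Case Studies}
We evaluate Proposition~\ref{prop:rates} analytically in three examples.

\subsection{System Setup}
The electricity price is nonnegative, and the compulsory emission is $m/(2K)$ in every slot. At a fixed level, the footprint changes over $K$ slots by $-m/2$ if allowances are bought and by $m/2$ otherwise. The bound $A_2/V_2$ of \cite{yan} is at least $\pi^{c,\max}m^2/(2B)$, where $\pi^{c,\max}$ is the supremum of the carbon price.

\subsection{Continuous and Correlated Prices}
Suppose that the carbon price stays in the same half of $[0,\Lambda)$ from one trading slot to the next with probability $p\in(0,1)$, and is drawn uniformly within its half. The value $p=1/2$ gives i.i.d.\ uniform prices. Here $\lambda^*=\Lambda/2$,
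\[
s(\lambda)=\frac mK\Big(\frac12-\frac\lambda\Lambda\Big),\qquad\sigma^2=\frac{m^2}{4K}\cdot\frac p{1-p}.
\]
Proposition~\ref{prop:rates}(b) gives the first row of Table~\ref{tab}. Persistence of prices changes the constant but not the order.

\subsection{Discrete Prices}
Now let the carbon price be i.i.d.\ and uniform on equally spaced values with spacing $\epsilon$. A level that buys with probability $q\in(0,1)$ has $\theta=(2/m)\ln(q/(1-q))$. With three values, $A=0$ and $\zeta=m/\ln2$. With four values, $A=\epsilon m^2/(8K)$ and $\zeta=m/\ln3$. Proposition~\ref{prop:rates}(c) gives the remaining rows.

\begin{table}[htbp]
\centering
\caption{Smallest gap per slot as $B\to\infty$, attained by Algorithm~\ref{alg}.}\label{tab}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lc}
\hline\hline
Carbon price & Optimality gap\\
\hline
Continuous, persistence $p$ & $\sim\dfrac{5\pi^2\Lambda m^3}{192KB^2}\Big(\dfrac p{1-p}\Big)^2$\\
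Three values & $\Theta(2^{-B/m})$\\
Four values & $\sim\dfrac{\epsilon m^3\ln B}{8K(\ln3)B^2}$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have characterized the cost of operating a CS under a carbon quota, with and without knowledge of the future. The findings are as follows.

1) A nonlinear price curve reduces the optimality gap from $O(1/B)$ to $o(1/B)$ for every finite Markov-modulated law.

2) Knowing the law and observing the Markov state are together worth at most a bounded amount of additional quota in the long run.

3) The order of the gap depends on the price distribution near the optimal dual price, and it can be computed from \eqref{eq:Gon} and \eqref{eq:Goff}.

The constant $\kappa$ depends on the law and has not been optimized, so the cost estimates are informative for large quotas. An efficient method for learning the curve is left open.

\appendices
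\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop:track}}\label{app:track}
Let $x\in[X_t(\Lambda),X_t(0)]$ and $\lambda=\sup\{\lambda':X_t(\lambda')\ge x\}$. Our chosen decision at $\lambda$ and its one-sided limits all solve \eqref{eq:psi} at $\lambda$. One of them has an increment of at least $x$, and one has an increment of at most $x$. A convex combination has increment $x$ and cost $\psi_t(\lambda)-\lambda x\le f_t(x)$. Thus \eqref{eq:track} can be implemented, and $C_t=f_t(c_{t+1}-c_t)$.

The projection gives
\begin{align*}
c_{t+1}&\ge\min\{z_{t+1},\,c_t+X_t(0)\},\\
c_{t+1}&\le\max\{z_{t+1},\,c_t+X_t(\Lambda)\}.
\end{align*}
By \eqref{eq:ends}, the first inequality keeps $c_t\ge0$. Iterating the second from the last time at which the footprint was at most $b$ gives $c_t\le b+m=B$.

Put $e_t=c_t-z_t$. If $e_{t+1}>0$, the increment is $X_t(\Lambda)$, and $\lambda=\Lambda$ attains the maximum in \eqref{eq:f}. If $e_{t+1}<0$, then $\lambda=0$ does. Hence some maximizer always satisfies $\lambda e_{t+1}=\Lambda e_{t+1}^+$, and
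\[
C_t-f_t(z_{t+1}-z_t)\le\lambda(e_t-e_{t+1})\le\Lambda(e_t^+-e_{t+1}^+).
\]
Sum over $t$ and use $e_1\le b$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:learn}}\label{app:learn}
The targets lie in $[0,b]$, so Proposition~\ref{prop:track} applies. By convexity, $f_t(z_{t+1}-z_t)\le\sum_up_uC^u_t$, with an additional term of at most $\Lambda b$ in the first slot of each block.

For $N$ rounds of losses in $[0,1]$, exponential weights with rate $\varepsilon$ on a finite set $\mathcal U$ has regret at most $\varepsilon^{-1}\ln|\mathcal U|+\varepsilon N/8$ \cite[Theorem 2.2]{cesa}. Since $C^u_t-\psi_t(0)\in[0,2\Lambda m]$, we may apply this to the block sums of $C^u_t-\psi_t(0)$ divided by $2^{n+1}\Lambda m$. Here $\varepsilon=2^{-n/2}$, $N\le2^n$, and $\ln|\mathcal U_n|\le(n+1)B/m$. Over any initial part of epoch $n$, the excess cost of the targets over each $u\in\mathcal U_n$ is therefore $O(\Lambda Bn2^{3n/2})$.

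The sets $\mathcal U_n$ are nested, so a fixed $u$ is missing from only finitely many epochs. Every epoch begun by time $T$ has $4^n=O(T)$. Summing over the epochs proves the claim. \hfill$\blacksquare$

\section{Preliminaries for Proposition \ref{prop:main}}\label{app:facts}
From now on, constants, including those implicit in $O(\cdot)$, $\gtrsim$, and $\asymp$, depend only on the law, $m$, and $\Lambda$.

\subsubsection{Inactive Levels}
Call $\lambda$ \emph{low} if $k_\lambda\le0$ on $\tau<0$, and \emph{high} if $k_\lambda\le0$ on $\tau>0$. By \eqref{eq:ends}, $0$ is low and $\Lambda$ is high. The ratio $k_\lambda(\tau)/\tau$ is nonincreasing in $\lambda$. Hence there are $\alpha_-\le\alpha_+$ such that the levels below $\alpha_-$ are low, those above $\alpha_+$ are high, and those strictly between are active. For the same reason, $\theta$ is nondecreasing on the interval $\mathcal A$.

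At a high level, $s\le0$, and sums of $X_t(\lambda)$ over consecutive slots are almost surely at most $|\mathcal S|m$. To see this, weight each transition by the essential supremum of $X(\lambda)$ on it. A cycle of positive weight would force $k_\lambda(\tau)\to\infty$ as $\tau\to\infty$, and every path splits into cycles and a simple path. Likewise, at a low level $s\ge0$ and these sums are at least $-|\mathcal S|m$.

\subsubsection{Good Levels}
On $\mathcal A$, the coefficient $\theta$ is negative below $\lambda_-$, zero on $(\lambda_-,\lambda_+)$, and positive above $\lambda_+$. Pick one active level on each side of $[\lambda_-,\lambda_+]$ where there is one. Fix $\bar\theta>0$ larger than $|\theta|$ at the picked levels, and let
\[
G=\{\lambda\in\mathcal A:|\theta(\lambda)|\le\bar\theta\}.
\]
Then $G$ is an interval, possibly empty. Since $h$ is convex,
\begin{equation}\label{eq:bad}
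h\gtrsim1\ \text{ and }\ a\le m/\bar\theta\quad\text{a.e. on }\mathcal A\setminus G.
\end{equation}
For $\lambda,\lambda'\in G$, put
\[
d(\lambda,\lambda')=|s(\lambda)-s(\lambda')|+|\theta(\lambda)-\theta(\lambda')|.
\]
Along any increasing sequence in $G$, these distances sum to at most $2m+2\bar\theta$.

\subsubsection{Perron Vectors}
Let $r_{\lambda,\tau}$ be the positive right eigenvector of \eqref{eq:matrix}, normalized to one at a fixed state. Thus
\begin{equation}\label{eq:eig}
\E_j[e^{\tau X(\lambda)}r_{\lambda,\tau}(J')]=e^{k_\lambda(\tau)}r_{\lambda,\tau}(j).
\end{equation}
Let $\chi_\lambda=\partial_\tau r_{\lambda,\tau}|_{\tau=0}$. Define $\beta$ and, for active $\lambda$, $\delta$ by
\[
r_{\lambda,\tau}=1+\tau\chi_\lambda+\tau^2\beta_{\lambda,\tau},\qquad\delta_\lambda=\frac{\ln r_{\lambda,\tau}}{\tau}\Big|_{\tau=\theta(\lambda)},
\]
with continuous extension to $\tau=0$. Differentiating \eqref{eq:eig} at zero gives
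\begin{equation}\label{eq:poisson}
\E_j[X(\lambda)+\chi_\lambda(J')]-\chi_\lambda(j)=s(\lambda).
\end{equation}
We need three regularity facts.

(R1) $\chi_\lambda$ is bounded on $[0,\Lambda]$, and $\delta_\lambda$ is bounded on $\mathcal A$.

(R2) For $\lambda\in G$ and $|\tau|\le\bar\theta$, we have $r\asymp1$. The quantities $\chi,\beta,\delta,a$ are bounded and change by $O(d(\lambda,\lambda')+|\tau-\tau'|)$ between $(\lambda,\tau)$ and $(\lambda',\tau')$.

(R3) On the same set, $k_\lambda''(\tau)\asymp1$ and $a(\lambda)\asymp1$.

For $|\tau|\le\bar\theta$, the matrices \eqref{eq:matrix} lie in the compact convex set of matrices with entries between $e^{-\bar\theta m}P_{jj'}$ and $e^{\bar\theta m}P_{jj'}$. These are irreducible, so the Perron root and vector are smooth and positive on this set. Monotonicity gives
\begin{equation}\label{eq:L1}
\E_j|X(\lambda)-X(\lambda')|\le|s(\lambda)-s(\lambda')|/\nu_j.
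\end{equation}
Consequently $k$, $r$, $\ln r$, and their first three $\tau$-derivatives are bounded and change by $O(|s(\lambda)-s(\lambda')|)$ between two levels. By Taylor's formula, $a=\int_0^1(1-x)k_\lambda''(x\theta)\,dx$, and $\beta$ and $\delta$ are similar averages of $\partial_\tau^2r$ and $\partial_\tau\ln r$. This proves (R2), and (R1) apart from the bound on $\delta$ outside $G$. There, \eqref{eq:eig} at $\tau=\theta$ gives $r(j)\ge P_{jj'}e^{-|\theta|m}r(j')$. By irreducibility $|\ln r|=O(1+|\theta|)$, which suffices because $|\theta|>\bar\theta$.

For (R3), we use the standard fact that the logarithmic Perron root of a bounded additive process on a finite irreducible chain is either linear or has a positive second derivative everywhere \cite{miller}. (The second derivative is the asymptotic variance under the tilted kernel. It vanishes only if the increment is almost surely a constant plus a term $g(J')-g(j)$.) Suppose that $k_{\lambda_n}''(\tau_n)\to0$ with $\lambda_n\in G$ and $|\tau_n|\le\bar\theta$. Along a monotone subsequence, $X(\lambda_n)$ converges pointwise, and $k_{\lambda_n}$ converges locally in $C^2$ to the corresponding function $k_*$. Then $k_*$ is linear. Each $k_{\lambda_n}'$ has a zero in $[-\bar\theta,\bar\theta]$, so $k_*\equiv0$. Now fix an active $\lambda_0$ and $\tau_-<0<\tau_+$ with $k_{\lambda_0}(\tau_\pm)>0$. Every $\lambda$ satisfies $k_\lambda(\tau_+)\ge k_{\lambda_0}(\tau_+)$ or $k_\lambda(\tau_-)\ge k_{\lambda_0}(\tau_-)$, which contradicts $k_*\equiv0$.

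\subsubsection{A Drift Identity}
Let $\phi_\tau(x)=(e^{\tau x}-1-\tau x)/\tau^2$, with $\phi_0(x)=x^2/2$. It is convex, $\phi_\tau'(0)=0$, and
\begin{gather*}
\phi_\tau'(x)-\tau\phi_\tau(x)=x,\\
\phi_\tau(x+x')=\phi_\tau(x)+\phi_\tau(x')+\phi_\tau'(x)\phi_\tau'(x').
\end{gather*}
For active $\lambda$, put $\tilde X=X(\lambda)+\delta_\lambda(J')-\delta_\lambda(j)$. Equation \eqref{eq:eig}, or \eqref{eq:poisson} if $\theta=0$, says that $\E_j\phi_\theta'(\tilde X)=0$. Hence, for every $x$,
\begin{equation}\label{eq:drift}
\E_j\phi_\theta(x+\tilde X)-\phi_\theta(x)=a_j:=\E_j\phi_\theta(\tilde X).
\end{equation}
Moreover, $\sum_j\nu_ja_j=a(\lambda)$. For $\theta\ne0$, this follows from $a_j=-\E_j\tilde X/\theta$. For $\theta=0$, the $\tilde X$ are martingale differences, so their stationary second moment is the asymptotic variance $k_\lambda''(0)$. By (R1), we can fix a constant $D\ge m$ with $D\ge m+|\delta_\lambda(j)|$ for all $\lambda\in\mathcal A$ and $j\in\mathcal S$.

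\section{Proof of Proposition \ref{prop:main}(a)}\label{app:upper}
Fix $\gamma>0$ and put $R=\gamma+h$, so that $R'=-s$ a.e. We use a parameter $M\ge1$, to be chosen later. Implicit constants depend on neither $\gamma$ nor $M$.

\textbf{Step 1: The curve.}
Choose dyadic multiples $\lambda_l<\lambda_r$ of $\Lambda$ such that $\lambda_l\in[\alpha_--\gamma,\alpha_-]$ is low and $\lambda_r\in[\alpha_+,\alpha_++\gamma]$ is high. Let $\tilde a=a$ on $G$ and $\tilde a=1$ elsewhere, and define
\[
w(\lambda)=\int_{\lambda_l}^\lambda\frac{\tilde a}{R},\qquad\bar w=w(\lambda_r).
\]
By \eqref{eq:bad} and $R\ge\gamma$, the levels outside $G$ contribute $O(1)$ to $\bar w$. Since $G$ is an interval, every point of $[0,\bar w]\setminus w(G)$ is within $O(1)$ of an endpoint.

Let $\mu$ be the image under $w$ of the Stieltjes measure of the nondecreasing function $\theta-s$ on $G$, plus unit masses at $0$ and $\bar w$. Its total mass is $O(1)$, and $d(\lambda,\lambda')\le\mu([w(\lambda),w(\lambda')])$ for $\lambda<\lambda'$ in $G$. We stretch the coordinate near the mass of $\mu$ by setting
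\begin{align*}
\eta(w)&=M\int e^{-|w-w'|/M}\mu(dw'),\\
v(\lambda)&=\int_0^{w(\lambda)}(1+\eta(w'))\,dw'.
\end{align*}
Then $|\eta'|\le\eta/M$ a.e., and
\begin{equation}\label{eq:length}
\bar v:=v(\lambda_r)\le\int_0^\Lambda\frac aR+O(M^2).
\end{equation}
Let $u=v^{-1}$ on $[0,\bar v]$, extended by constants to $\mathbb R$. We regard $w,R,\eta,\tilde a,\theta$ as functions of $x$ through $\lambda=u(x)$. The function $u$ is Lipschitz, with a.e.\ derivative
\[
y(x)=\frac{R}{\tilde a\,(1+\eta)}\,\one\{0<x<\bar v\}.
\]
Where $u(x)\in G$, put $\tau(x)=\theta/(1+\eta)$. Since $s=-a\theta$, we have $d\ln R/dx=\tau(x)$ a.e.\ on this set.

\textbf{Step 2: The Lyapunov function.}
Let $g_0$ solve the Poisson equation $\E_j[\psi(0)+g_0(J')]-g_0(j)=\bar\psi(0)$, and let $g_\lambda=g_0+\int_0^\lambda\chi$. Integrating \eqref{eq:poisson} gives
\begin{equation}\label{eq:g}
\E_j[\psi(\lambda)+g_\lambda(J')]-g_\lambda(j)=C_\infty+\gamma-R(\lambda).
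\end{equation}
Define
\[
L(x,j)=\int_0^xu+g_{u(x)}(j)+y(x)\,\beta_{u(x),\tau(x)}(j),
\]
omitting the last term when $u(x)\notin G$. We claim that a sufficiently large constant $M$ has the following property. For all $x_0$ and $|x-x_0|\le m$, with $\lambda=u(x_0)$ and $X=X(\lambda)$,
\begin{equation}\label{eq:dpp}
\E_j[\psi(\lambda)-\lambda X+L(x+X,J')]-L(x,j)\le C_\infty+\gamma.
\end{equation}
Only the window $I=[x_0-2m,x_0+2m]$ is involved. Below, quantities without an argument are evaluated at $x_0$. We have $0\le dw/dx\le1$, $|d\ln R/dw|=|s|/\tilde a=O(1)$, and $|d\ln\eta/dw|\le1$. Hence $R$ and $\eta$ change by bounded factors on $I$.

\emph{Case 1: $u(I)\not\subset G$.} Throughout $I$, the coordinate $w$ is within $O(1)$ of one of the unit masses of $\mu$. So $\eta\gtrsim M$, and the slope of $u$ is $O(R/M)$ on $I$. By (R1) and (R2),
\[
L(x,j)=\text{const}+\lambda x+g_\lambda(j)+O(R/M),\qquad x\in I.
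\]
By \eqref{eq:g}, the left side of \eqref{eq:dpp} is $C_\infty+\gamma-R+O(R/M)$. This proves \eqref{eq:dpp} for large $M$.

\emph{Case 2: $u(I)\subset G$.} Put
\[
\varepsilon=\mu([w-2m,w+2m])+\frac{\eta}{M(1+\eta)}.
\]
Then $\varepsilon=O(1)$ and $\varepsilon=O(\eta/M)$. By (R2), (R3), and $|\eta'|\le\eta/M$, each of $\ln(1+\eta)$, $\ln a$, $\tau$, $\chi$, and $\beta$ varies by $O(\varepsilon)$ on $I$. Therefore $y(x_0+z)=ye^{\tau z}(1+O(\varepsilon))$ for $|z|\le2m$. Substituting this into the three terms of $L$ gives
\begin{align}
L(x_0+z,j)={}&\text{const}+\lambda z+g_\lambda(j)\nonumber\\
&+y\,\Phi(z,j)+O(y\varepsilon),\label{eq:local}
\end{align}
where $\Phi(z,j)=\phi_\tau(z)+\phi_\tau'(z)\chi_\lambda(j)+e^{\tau z}\beta_{\lambda,\tau}(j)$.

Suppose first that $\tau\ne0$. Then
\[
\tau^2\Phi(z,j)=e^{\tau z}r_{\lambda,\tau}(j)-1-\tau(z+\chi_\lambda(j)),
\]
so \eqref{eq:eig} and \eqref{eq:poisson} yield
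\begin{align}
&\E_j\Phi(z+X,J')-\Phi(z,j)\nonumber\\
&\qquad=-\frac s\tau+\frac{e^{k_\lambda(\tau)}-1}{\tau^2}\,e^{\tau z}r_{\lambda,\tau}(j).\label{eq:Phi}
\end{align}
The first term equals $a(1+\eta)=R/y$. The point $\tau$ lies between the zeros $0$ and $\theta$ of $k_\lambda$, so (R3) gives
\[
-k_\lambda(\tau)\gtrsim\tau(\theta-\tau)=\eta\tau^2.
\]
As $k_\lambda(\tau)$ is bounded, \eqref{eq:Phi} is at most $R/y-\epsilon_0\eta$ for a constant $\epsilon_0>0$. If $\tau=0$, then $s=0$. Letting the tilt in \eqref{eq:Phi} tend to zero with $\lambda$ fixed shows that the drift is $k_\lambda''(0)/2=a=R/y-a\eta$. The same bound holds after decreasing $\epsilon_0$.

By \eqref{eq:g} and \eqref{eq:local}, the left side of \eqref{eq:dpp} is at most
\[
C_\infty+\gamma-\epsilon_0y\eta+O(y\eta/M).
\]
This proves the claim. We now fix $M$.

\textbf{Step 3: A curve in $\bigcup_n\mathcal U_n$.}
Translate the $x$-axis so that $\bar v/2$ corresponds to the queue length $b/2$. In each cell, choose a point $x_0$ at which $u$ is a dyadic multiple of $\Lambda$. This is possible because $u$ is continuous and is constant on a cell only with the value $\lambda_l$ or $\lambda_r$. Let $\hat u=u(x_0)$ on that cell.

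We have $\hat u=\lambda_r$ for $x\ge\bar v+m$ and $\hat u=\lambda_l$ for $x\le-m$. These levels are high and low, respectively. So the queue of $\hat u$, run without projection, almost surely stays within $(|\mathcal S|+2)m$ of $[0,\bar v]$. If $\gamma>\Gon(B-\kappa)$, then $\int a/R\le B-\kappa$. By \eqref{eq:length}, a large enough constant $\kappa$ ensures that the projection in \eqref{eq:H} never acts.

Thus $C^{\hat u}_t=\psi_t(\lambda)-\lambda X_t(\lambda)$ at $\lambda=\hat u(H^{\hat u}_t)$. Since $L$ is bounded on bounded sets, summing \eqref{eq:dpp} gives $\limsup_TT^{-1}\sum_{t\le T}\E C^{\hat u}_t\le C_\infty+\gamma$. Apply Proposition~\ref{prop:learn} and let $\gamma\downarrow\Gon(B-\kappa)$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:main}(b)}\label{app:lower}
\textbf{Step 1: One inequality for each level.}
Choose a sequence of horizons along which the lower limit of the cost is attained and the time-averaged law of $(c_t,J_t,c_{t+1},J_{t+1})$ converges weakly. Denote the limit by $(\xi,J,\xi',J')$. Then $\xi\in[0,B]$, $J$ has law $\nu$, and $|\xi'-\xi|\le m$. The pairs $(\xi,J)$ and $(\xi',J')$ have the same law. Because the algorithm is online, $\Pr(J'=j'\mid\xi,J)=P_{Jj'}$.

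Along these horizons, let
\[
q_\lambda=\liminf\frac1T\sum_{t=1}^T\E(c_t+X_t(\lambda)-c_{t+1})^+.
\]
This is nonincreasing in $\lambda$, and $q_\lambda\ge s(\lambda)^+$. By \eqref{eq:f} and Fatou's lemma, the limiting cost is at least
\begin{equation}\label{eq:costq}
\bar\psi(0)+\int_0^\Lambda q_\lambda\,d\lambda\ge C_\infty.
\end{equation}
We may therefore assume that $\gamma:=\Gon(B+\kappa)>0$. With $R=\gamma+h$, continuity gives $\int a/R=B+\kappa$. By \eqref{eq:bad},
\begin{equation}\label{eq:Btilde}
\tilde B:=\int_G\frac aR\ge B+\kappa-O(1).
\end{equation}
In particular, $G$ has positive length when $\kappa$ is large.

For $\lambda\in G$, write $\delta=\delta_\lambda$ and define
\begin{align*}
N_{\lambda,j}(z)={}&\E_j\phi_\theta\big((X(\lambda)+\delta(J')-z)^+\big)\\
&-\phi_\theta\big((\delta(j)-z)^+\big).
\end{align*}
This function is continuously differentiable. It vanishes for $z\ge D$ and, by \eqref{eq:drift}, equals $a_j$ for $z\le-D$. It is nonincreasing by Jensen's inequality, because the derivative of $\phi_\theta(x^+)$ is $(\phi_\theta'(x))^+$ and $\E_j\phi_\theta'(x+\tilde X)=\phi_\theta'(x)$. The identity $\phi_\theta'(x)-\theta\phi_\theta(x)=x$ gives
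\begin{align}
&-N_{\lambda,j}'(z)-\theta N_{\lambda,j}(z)\nonumber\\
&\qquad=\E_j(X(\lambda)+\delta(J')-z)^+-(\delta(j)-z)^+.\label{eq:zb}
\end{align}
For every $z$,
\begin{align*}
&(c_t+X_t(\lambda)-c_{t+1})^+\\
&\qquad\ge(c_t+X_t(\lambda)+\delta(J_{t+1})-z)^+\\
&\qquad\quad-(c_{t+1}+\delta(J_{t+1})-z)^+.
\end{align*}
Average over $t$, shift the index in the last term, and condition on the past. By \eqref{eq:zb},
\[
q_\lambda\ge\E[-N_{\lambda,J}'(z-\xi)-\theta N_{\lambda,J}(z-\xi)].
\]
Let $Y$ be an independent variable with density $\bar\theta e^{-2\bar\theta|x|}$, and set
\[
S_\lambda(z)=\E N_{\lambda,J}(z-\xi-Y)/a(\lambda).
\]
This is a survival function with a positive continuous density. Averaging the last inequality over $Y$ gives $a|S_\lambda'|+sS_\lambda\le q_\lambda$. For $Q_\lambda=S_\lambda^{-1}$ and $0<p<1$, this reads
\begin{equation}\label{eq:ell}
0<|S_\lambda'(Q_\lambda(p))|\le\ell_\lambda(p):=\frac{q_\lambda-s(\lambda)p}{a(\lambda)}.
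\end{equation}

\textbf{Step 2: Comparison of levels.}
We show that, uniformly in $p$, $B$, and the algorithm,
\begin{equation}\label{eq:Q}
|Q_\lambda(p)-Q_{\lambda'}(p)|=O(d(\lambda,\lambda')).
\end{equation}
Let $g_j$ and $W_j$ be the density and survival function of $\xi+Y$ given $J=j$, and let $g$ and $W$ be their $\nu$-averages. Each $\ln g_j$ is $2\bar\theta$-Lipschitz. The properties of $(\xi,J,\xi',J')$ give, pointwise,
\begin{gather*}
\nu_{j'}g_{j'}\ge e^{-2\bar\theta m}\sum_j\nu_jg_jP_{jj'},\\
\nu_{j'}W_{j'}-\sum_j\nu_jW_jP_{jj'}=O(g).
\end{gather*}
The first relation and irreducibility imply $g_j\asymp g$. The row vector $(\nu_j(W_j-W))_j$ sums to zero, and $I-P$ is invertible on such vectors. So the second relation implies $W_j-W=O(g)$.

The nonnegative functions $-\nu_jN_{\lambda,j}'/a$ are supported in $[-D,D]$ and have total mass one. Hence $|S_\lambda'|\asymp g$. Also,
\begin{align*}
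S_\lambda(z)={}&W(z+D)+\sum_j\frac{\nu_ja_j}{a}(W_j-W)(z+D)\\
&+\sum_j\nu_j\int_{-D}^D\frac{N_{\lambda,j}(x)}{a}\,g_j(z-x)\,dx.
\end{align*}
By \eqref{eq:L1}, (R2), and (R3), both $a_j/a$ and $N_{\lambda,j}/a$ change by $O(d(\lambda,\lambda'))$ between two levels. Thus $|S_\lambda-S_{\lambda'}|=O(d(\lambda,\lambda')\,g)$.

Suppose that $z=Q_\lambda(p)<z'=Q_{\lambda'}(p)$, and let $x$ minimize $g$ on $[z,z']$. Then
\[
S_{\lambda'}(x)-S_\lambda(x)=\int_z^x|S_\lambda'|+\int_x^{z'}|S_{\lambda'}'|\gtrsim(z'-z)g(x).
\]
Comparing the two estimates proves \eqref{eq:Q}.

\textbf{Step 3: All levels share one quota.}
Define
\[
Z=\int_G\frac a{R^2},\qquad F(\lambda)=\frac1Z\int_{G\cap[\lambda,\Lambda]}\frac a{R^2}.
\]
The function $F$ decreases strictly from one to zero across $G$. We claim that
\begin{equation}\label{eq:I}
\mathcal I:=\int_G\frac{|F'(\lambda)|}{\ell_\lambda(F(\lambda))}\,d\lambda\le B+O(1).
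\end{equation}
By \eqref{eq:Q}, the functions $Q_\lambda$ are within a constant of one another. We can therefore choose $0<p_+<p_-<1$ such that, for all $\lambda\in G$,
\begin{gather*}
B+D\le Q_\lambda(p_+)\le B+O(1),\\
-O(1)\le Q_\lambda(p_-)\le-D.
\end{gather*}
On $[B+D,\infty)$, the function $S_\lambda$ is a multiple of $e^{-2\bar\theta z}$. Hence \eqref{eq:ell} gives $\ell_\lambda(p_+)\ge2\bar\theta p_+$. The slope of $\ell_\lambda$ is $\theta(\lambda)$, so $\ell_\lambda\ge\bar\theta p_+$ on $(0,p_+]$. The part of $\mathcal I$ with $F\le p_+$ is thus at most $1/\bar\theta$. The same argument applied to $1-S_\lambda$ on $(-\infty,-D]$ bounds the part with $F\ge p_-$ by $1/\bar\theta$.

For the rest, take a partition $\lambda_0<\cdots<\lambda_n$ in $G$ with $F(\lambda_0)=p_-$ and $F(\lambda_n)=p_+$. By \eqref{eq:ell} and \eqref{eq:Q},
\begin{align*}
&\sum_{i=1}^n\int_{\lambda_{i-1}}^{\lambda_i}\frac{|F'(\lambda)|}{\ell_{\lambda_i}(F(\lambda))}\,d\lambda\\
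&\quad\le\sum_{i=1}^n\big[Q_{\lambda_i}(F(\lambda_i))-Q_{\lambda_i}(F(\lambda_{i-1}))\big]\\
&\quad\le Q_{\lambda_n}(p_+)-Q_{\lambda_0}(p_-)+O\Big(\sum_id(\lambda_{i-1},\lambda_i)\Big)\\
&\quad\le B+O(1).
\end{align*}
The functions $q,s,\theta$ are monotone, so they, and by (R2) also $a$, are continuous outside a countable set. Letting the mesh tend to zero and applying Fatou's lemma proves \eqref{eq:I}.

\textbf{Step 4: Summation over levels.}
Outside $G$ we have $q_\lambda\ge s^+\ge sF$. Almost everywhere on $G$, the inequality of arithmetic and geometric means gives
\[
q_\lambda-sF=a\,\ell_\lambda(F)\ge\frac{2a}{ZR}-\frac{|F'|}{Z\,\ell_\lambda(F)}.
\]
Since $R'=-s$, integration by parts gives $\int_0^\Lambda sF=R(0)-\tilde B/Z$. Therefore
\[
\int_0^\Lambda q_\lambda\,d\lambda\ge R(0)+\frac{\tilde B-\mathcal I}{Z}.
\]
By \eqref{eq:Btilde} and \eqref{eq:I}, the last term is nonnegative for a large enough constant $\kappa$. As $\bar\psi(0)+R(0)=C_\infty+\gamma$, the result follows from \eqref{eq:costq}. \hfill$\blacksquare$

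\section{Proof of Proposition \ref{prop:main}(c)}\label{app:off}
Let $V_T(\bar c)$ be the minimum of $\sum_{t\le T}f_t(z_{t+1}-z_t)$ over all $z_1,\ldots,z_{T+1}\in[0,\bar c]$. By \eqref{eq:f} and Proposition~\ref{prop:track},
\begin{equation}\label{eq:sandwich}
V_T(B)\le\OPT_T\le V_T(b)+\Lambda b.
\end{equation}
For each level, define a reflected walk and its overflow by $w_1=0$ and
\[
w_{t+1}=\Pi_{[0,\bar c]}(w_t+X_t),\qquad o_t=(w_t+X_t-\bar c)^+.
\]
Each $w_t$ is nonincreasing in $\lambda$. We first show that
\begin{equation}\label{eq:layers}
V_T(\bar c)=\sum_{t=1}^T\Big[\psi_t(0)+\int_0^\Lambda o_t(\lambda)\,d\lambda\Big].
\end{equation}
For $z,z'\in[0,\bar c]$,
\begin{align*}
(w_t-z)^++(X_t+z-z')^+&\ge(w_t+X_t-z')^+\\
&=o_t+(w_{t+1}-z')^+,
\end{align*}
with equality if $z$ lies between $w_t(\lambda)$ and $z'-X_t(\lambda)$. The first endpoint is nonincreasing in $\lambda$ and the second is nondecreasing, so these intervals intersect pairwise. Each also meets $[0,\bar c]$. Thus a single $z\in[0,\bar c]$ gives equality at all levels. By induction, the least cost of reaching $z'$ after $T$ slots is the right side of \eqref{eq:layers} plus $\int(w_{T+1}-z')^+d\lambda$. Taking $z'=\bar c$ proves \eqref{eq:layers}.

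Let $\lambda$ be active. For $x_1<x_2$, put
\[
\Psi(x)=\phi_\theta(x-x_1)/\phi_\theta'(x_2-x_1).
\]
Its derivative is increasing, with $\Psi'(x_1)=0$ and $\Psi'(x_2)=1$. By \eqref{eq:drift} and telescoping, the expected time average of
\begin{equation}\label{eq:push}
\Psi(w_t+X_t+\delta_\lambda(J_{t+1}))-\Psi(w_{t+1}+\delta_\lambda(J_{t+1}))
\end{equation}
converges to
\[
\frac a{\phi_\theta'(x_2-x_1)}=s^++\frac{a|\theta|}{e^{|\theta|(x_2-x_1)}-1}.
\]
The difference \eqref{eq:push} is nonzero only when the walk is reflected. For $(x_1,x_2)=(D,\bar c-D)$, we have $\Psi'\ge1$ during an upper reflection and $\Psi'\le0$ during a lower one, so \eqref{eq:push} is at least $o_t$. For $(x_1,x_2)=(-D,\bar c+D)$, we have $0\le\Psi'\le1$ during both, so it is at most $o_t$.

Now let $\lambda$ be inactive and $\bar c\ge|\mathcal S|m$. At a high level there is no overflow. At a low level, the total reflection at zero is at most $|\mathcal S|m$ before the first overflow, and there is none afterwards. In both cases the expected time average of $o_t$ tends to $s^+$.

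Since $0\le o_t\le m$, we may integrate these bounds over $\lambda$. For large $\bar c$, every limit point of $T^{-1}\E V_T(\bar c)-C_\infty$ lies between $\Goff(\bar c+2D)$ and $\Goff(\bar c-2D)$. Combining this with \eqref{eq:sandwich} proves (c). Both $\Gon$ and $\Goff$ are nonincreasing, so the largest of the three constants $\kappa$ serves for all parts. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:rates}}\label{app:rates}
(a) The function $a$ is bounded, so $\gamma:=\Gon(B)\le B^{-1}\int a\to0$. When $\gamma>0$,
\[
B\gamma=\int_0^\Lambda\frac{a\gamma}{\gamma+h}\,d\lambda.
\]
Dominated convergence gives $\limsup B\Gon(B)\le A$. Since $\theta=0$ at the active levels of $(\lambda_-,\lambda_+)$, we also have $\Goff(B)\ge A/B$. Thus $\limsup B\Delta^+(B)\le0$, while $\Delta^+(B)\ge0$ by Proposition~\ref{prop:main}.

(b) We have $k_{\lambda^*}(\tau)>0$ for all $\tau\ne0$, so $\lambda^*$ is active and lies in $(0,\Lambda)$. By \eqref{eq:L1}, nearby levels are active, and $\theta(\lambda)\to0$ and $a(\lambda)\to\sigma^2/2$ as $\lambda\to\lambda^*$. Write $s_1=|s'(\lambda^*)|$. Monotonicity of $s$ gives $|s(\lambda)|\gtrsim|\lambda-\lambda^*|$ and $h(\lambda)\gtrsim(\lambda-\lambda^*)^2$ on $[0,\Lambda]$. Since $a$ is bounded, dominated convergence applies after the substitutions $\lambda=\lambda^*+\sqrt\gamma\,x$ and $\lambda=\lambda^*+x/B$. It gives
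\begin{align*}
\sqrt\gamma\int_0^\Lambda\frac{a\,d\lambda}{\gamma+h}&\to\int_{\mathbb R}\frac{\sigma^2/2}{1+s_1x^2/2}\,dx=\frac{\pi\sigma^2}{\sqrt{2s_1}},\\
B^2\Goff(B)&\to\int_{\mathbb R}\frac{s_1|x|\,dx}{e^{2s_1|x|/\sigma^2}-1}=\frac{\pi^2\sigma^4}{12s_1}.
\end{align*}
The first limit shows that $B^2\Gon(B)\to\pi^2\sigma^4/(2s_1)$. Shifting $B$ by $\kappa$ changes neither limit, and subtraction gives the claim.

(c) By \eqref{eq:L1}, $a$ and $\theta$ are constant wherever $s$ is. On the two intervals adjacent to $[\lambda_-,\lambda_+]$, the function $h$ grows linearly at rate $|s|=a\theta_\pm$. Beyond them it is bounded away from zero. Hence, as $\gamma\to0$ and $B\to\infty$,
\begin{gather*}
\int_0^\Lambda\frac{a\,d\lambda}{\gamma+h}=\frac A\gamma+\zeta\ln\frac1\gamma+O(1),\\
\Goff(B)=\frac AB+O\big(e^{-B\min\{\theta_-,\theta_+\}}\big).
\end{gather*}
If $A>0$, then $\Gon(B)=A/(B-\zeta\ln B+O(1))$, and expanding gives the first case. If $A=0$, then $\Gon(B)\asymp e^{-B/\zeta}$. This dominates $\Goff(B)$ because $1/\zeta<\min\{\theta_-,\theta_+\}$, which gives the second case. \hfill$\blacksquare$

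\end{document}
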